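# Synchronizing Experts at Arbitrary Intervals: A Sharp Three-Node Limit for SPES with Local Gradient Descent on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Expert Synchronization (SPES) trains a mixture-of-experts model on $N$ nodes by averaging the shared parameters and copying each expert from its owner. Its existing analysis covers only short local phases. We ask whether an outer learning rate $\omega$ can make this rule converge for every synchronization interval. We answer exactly for smooth convex losses, identical data, and noiseless local gradient descent: convergence is guaranteed **if and only if $N\le3$ and $\omega\le 3/(2N)$**. For $N\ge4$ and sufficiently long local phases, we construct a strongly convex loss with top-1 routing on which the synchronized update points directly away from the minimizer along a ray. On this ray, learning-rate schedules, outer momentum and expert merging all fail to help. We also determine how to repair the rule. For $N\ge3$, an outer rate $\beta\le1$ on shared parameters and $\gamma$ on experts guarantees convergence if and only if $(N-1)\gamma\le\min\{1,2\beta\}$. In that range we prove an $O(1/T)$ stationarity bound with no local-drift term.

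## 1. Introduction

Decentralized pretraining saves bandwidth by taking $H$ local steps between synchronizations. In DiLoCo (Douillard et al., 2023), every node trains the whole model, and an outer optimizer processes the average update. SPES (Zhang et al., 2026) also saves memory. Each node trains only the shared modules and its own experts. The shared updates are then averaged, while each expert update is accepted in full.

This rule splits a jointly computed update into two parts and weights them differently. A node's expert has adapted to that node's change in the shared modules, yet the two changes receive weights $1$ and $1/N$. The convergence theorem of Zhang et al. assumes $\eta HL\le1/4$, where $\eta$ is the local step size and $L$ the smoothness constant. This leaves little time for such adaptation.

It is natural to expect that longer local phases merely cause overshooting, which a smaller outer learning rate would cure. We show that this expectation is correct for at most three nodes. Throughout, the loss is smooth and convex, all nodes have the same loss, and gradients are exact. Plain model averaging converges for every $H$ in this setting, so any failure is due to the synchronization rule. Our contributions are the following.

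**(i) A sharp three-node limit.** A common outer rate $\omega$ guarantees convergence for every $H$ exactly when $N\le3$ and $\omega\le3/(2N)$.

**(ii) Reversal of the synchronized update.** For $N\ge4$ and large $\eta HL$, there is a strongly convex loss, minimized at $0$, and a ray on which the update at $\theta$ is $+\lambda\theta$ with $\lambda>0$. For outer rates at most $1/2$, divergence also occurs from an open set of initial points.

**(iii) The exact repair.** For $N\ge3$ and shared rate $\beta\le1$, the admissible expert rates are exactly $\gamma\le\min\{1,2\beta\}/(N-1)$. In particular, lowering only the shared rate can destroy convergence.

## 2. Related Work

**Outer Optimizers.** For full-model local SGD on convex losses, Khaled et al. (2025) allow outer rates $\omega$ with $\eta L(1+(\omega-1)_+H)\le1/4$. Proposition 4 of *Terminal and Periodic Extrapolation in Gradient Descent* (2026) treats the noiseless case and also requires $H(\omega-1)$ to be bounded. The case $N=1$ of our Theorem 1 removes the dependence on $H$ in the noiseless setting, up to the exact limit $3/2$. Filippova et al. (2025) divide each coordinate's update by the number of nodes that train it, then apply outer Nesterov momentum. With identical data and exact gradients, this is the SPES aggregation rule, with $N$ the number of parameter slices.

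**Overlapping Decompositions.** The SPES rule is a partition-of-unity weighting, as in multisplitting (O'Leary & White, 1985) and restricted additive Schwarz methods (Cai & Sarkis, 1999). Such weights can spoil the convergence of linear splittings, and standard guarantees use structure such as M-matrices (Frommer & Szyld, 2001). For convex problems, one sufficiently small weight on each whole local correction gives convergence (Tai & Xu, 2002; Park, 2020). A step bound of the form $1/(N-1)$ appears for disjoint blocks with quadratic coupling in Ruszczyński (1995); see also Tappenden et al. (2013). To our knowledge, the condition $(N-1)\gamma\le2\beta$ and the resulting limit on $N$ are new.

**Proof Techniques.** Our convergence proof uses a quadratic storage function, in the spirit of Lessard et al. (2016). Our counterexamples rotate a vector by many small projections, an idea used by Aharonov & Vardi (1980) and Kopecká & Paszkiewicz (2017). Spiralling convex gradient flows, and counterexamples built from nested convex sets, appear in Daniilidis et al. (2010) and Bolte & Pauwels (2022).

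## 3. Synchronization at Arbitrary Intervals

We give the setting in Section 3.1, the intuition in Section 3.2, and the theorems in Section 3.3. All proofs are in the appendix.

### 3.1 Preliminaries

**Local Training.** Write $\theta=(\psi,\phi_1,\dots,\phi_N)$, where $\psi$ is shared and $\phi_i$ collects the experts of node $i$. Let $U_i$ be the coordinate projection onto $(\psi,\phi_i)$. Starting from $\theta$, node $i$ takes $H$ steps of
$$y\leftarrow y-\eta\,U_i\nabla F(y).$$
It ends at the local model $y_i=\theta+d_i$. The two trained blocks of $d_i$ are $d_i^\psi$ and $d_i^\phi$.

**Synchronization.** Given outer rates $\beta,\gamma>0$, set
$$\theta^{t+1}=\theta^t+\Delta(\theta^t),\qquad 
\Delta(\theta)=\Big(\frac\beta N\sum_{i=1}^N d_i^\psi,\ \gamma d_1^\phi,\dots,\gamma d_N^\phi\Big).\tag{1}$$
SPES is the case $\beta=\gamma=1$. Adding an outer learning rate $\omega$ gives $\beta=\gamma=\omega$. Averaging the local models corresponds to $\beta=1$, $\gamma=1/N$.

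**Assumption 1 (Smooth convex loss).** $F$ is convex, has an $L$-Lipschitz gradient, and satisfies $F_{\inf}:=\inf F>-\infty$. The local step size satisfies $0<\eta\le1/L$.

**Definition (Safe rates).** The pair $(\beta,\gamma)$ is *safe* for $N$ nodes if (1) gives $\nabla F(\theta^t)\to0$ for all block dimensions, all $F$ and $\eta$ satisfying Assumption 1, all $H\ge1$, and all $\theta^0$.

**Routing.** We say that $F$ has *balanced top-1 routing* if $F=\frac1N\sum_j\ell_j(\psi,\phi_j)$ with each $\ell_j$ convex. This models a fixed router that sends each sample to one expert. Our convergence results need no routing assumption.

### 3.2 Overall Mechanism

The following picture is made rigorous in Appendix B. Suppose that the loss depends on residuals $x_i=u-\sum_{l\ne i}v_l$, where $u$ is shared and $v_l$ belongs to node $l$. Let all residuals equal $-1$.

Node $i$ can correct $x_i$ only by moving $u$. A convex gradient flow can curve through another coordinate and finish near $x_i=+1$, so $u$ increases by about $2$. Meanwhile $v_i$ increases by about $1$, which holds the other residuals at zero.

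At synchronization, each residual receives the shared move once and the compensating move $N-1$ times. Its change is therefore about
$$2\beta-(N-1)\gamma.$$
When $\beta=\gamma$ and $N\ge4$, this has the wrong sign at every scale.

### 3.3 Main Results

**Theorem 1 (Three-node limit).** *Let $N\ge1$ and $\omega>0$. The pair $(\omega,\omega)$ is safe if and only if $N\le3$ and $\omega\le3/(2N)$.*

**Theorem 2 (Reversal).** *Suppose that $\lambda_0:=\frac12\big((N-1)\gamma-2\beta\big)>0$. There is a constant $\tau_0=\tau_0(N,\beta,\gamma)$ with the following property. Whenever $\eta\le1/L$ and $\eta HL\ge\tau_0$, there is an $L$-smooth, strongly convex $F$ with balanced top-1 routing and minimizer $0$ such that:*

*(a) For some $\lambda\ge\lambda_0$ and some $\theta^\circ\ne0$ whose experts are all equal,*
$$\Delta(a\theta^\circ)=\lambda a\theta^\circ\qquad\text{for all }a\ge0.$$

*(b) From a nonempty open set of initial points, the iteration $\theta^{t+1}=\theta^t+s_t\Delta(\theta^t)$ has $F(\theta^t)\to\infty$ for every schedule with $0\le s_t\le1/(2\max\{\beta,\gamma\})$ and $\sum_ts_t=\infty$.*

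**Discussion.** For SPES, the hypothesis is $N\ge4$. Consider any outer optimizer of the form
$$\theta^{t+1}=\theta^t+\sum_{s\le t}c_{t,s}\Delta(\theta^s),\qquad c_{t,s}\ge0.$$
This includes heavy-ball and Nesterov momentum with a zero initial buffer. Started at $\theta^\circ$, it produces $\theta^t=a_t\theta^\circ$ with $a_{t+1}\ge(1+\lambda c_{t,t})a_t$. The loss never decreases, and it diverges if $\sum_tc_{t,t}=\infty$. The experts remain equal, so the expert-merging step of SPES leaves this trajectory unchanged.

**Theorem 3 (Exact repair).** *Let $N\ge3$, $0<\beta\le1$ and $\gamma>0$. The pair $(\beta,\gamma)$ is safe if and only if*
$$(N-1)\gamma\le\min\{1,2\beta\}.$$
*In that case, under Assumption 1, the local models satisfy, for every $H\ge2$ and $T\ge1$,*
$$\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\|\nabla F(y_i^t)\|^2\le\frac{12\,(F(\theta^0)-F_{\inf})}{\gamma T}\Big(\frac2{\eta H}+L\Big).\tag{2}$$

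**Discussion.** The bound of Zhang et al. allows nonconvexity and noise, but it requires $\eta HL\le1/4$ and contains a drift term proportional to $\eta^2H^2$. In our setting, (2) has neither feature. Theorem 2 shows that for $N\ge4$, a guarantee for the unmodified rule must restrict $\eta HL$ or make further assumptions on the loss.

## 4. Implications for Synchronization Rules

**Choice of Rates.** Zhang et al. train their 7B model on four nodes and their 2B model on sixteen. For these node counts, Theorems 1 and 3 give the following worst-case ranges, shown next to $N=3$.

| $N$ | Safe common rate $\omega$ | Safe expert rate when $\beta=1$ |
|---|---|---|
| 3 | $(0,1/2]$ | $(0,1/2]$ |
| 4 | none | $(0,1/3]$ |
| 16 | none | $(0,1/15]$ |

**Role of Finite Local Phases.** Suppose that $F$ is strongly convex and each node minimizes exactly. Then $y_i$ does not depend on the initial $\psi$, so the expert iterates do not depend on $\beta$. An analysis based on exact local solves therefore cannot detect the condition $(N-1)\gamma\le2\beta$.

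**Role of Sparse Routing.** By Theorem 2, even top-1 routing does not prevent the reversal. Sparsity does help if the shared update is computed with all experts frozen, and each expert update with $\psi$ frozen. Suppose that each sample has a convex loss involving at most $k$ owners. The classical Jensen argument, applied sample by sample, then shows that weight $1/(k+1)$ on every block update never increases $F$, for any $N$.

## 5. Conclusion

For noiseless local gradient descent on a common smooth convex loss, we determined when an outer learning rate makes SPES converge at every synchronization interval. It can do so for at most three nodes. With more nodes, the ratio between the expert rate and the shared rate has to change.

**Limitations and Future Work.** These are worst-case results, and we ran no experiments. The counterexamples use widely separated curvatures, and we do not estimate $\tau_0$. They do not show that language-model training with AdamW is unstable. The convergence results exclude noise, heterogeneous data and merging. We have not determined the full two-rate region when $\beta>1$ or $N\le2$.

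## References

- Aharonov, Y. and Vardi, M. Meaning of an individual "Feynman path". *Phys. Rev. D*, 1980.
- Bolte, J. and Pauwels, E. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 2022.
- Cai, X.-C. and Sarkis, M. A restricted additive Schwarz preconditioner for general sparse linear systems. *SIAM J. Sci. Comput.*, 1999.
- Daniilidis, A., Ley, O., and Sabourau, S. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. *J. Math. Pures Appl.*, 2010.
- Douillard, A. et al. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105, 2023.
- Filippova, A., Katharopoulos, A., Grangier, D., and Collobert, R. Partial parameter updates for efficient distributed training. arXiv:2509.22418, 2025.
- Frommer, A. and Szyld, D. An algebraic convergence theory for restricted additive Schwarz methods using weighted max norms. *SIAM J. Numer. Anal.*, 2001.
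- Khaled, A. et al. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.
- Kopecká, E. and Paszkiewicz, A. Strange products of projections. *Israel J. Math.*, 2017.
- Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- O'Leary, D. and White, R. Multi-splittings of matrices and parallel solution of linear systems. *SIAM J. Algebraic Discrete Methods*, 1985.
- Park, J. Additive Schwarz methods for convex optimization as gradient methods. *SIAM J. Numer. Anal.*, 2020.
- Ruszczyński, A. On convergence of an augmented Lagrangian decomposition method for sparse convex optimization. *Math. Oper. Res.*, 1995.
- Tai, X.-C. and Xu, J. Global and uniform convergence of subspace correction methods for some convex optimization problems. *Math. Comp.*, 2002.
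- Tappenden, R., Richtárik, P., and Büke, B. Separable approximations and decomposition methods for the augmented Lagrangian. arXiv:1308.6774, 2013.
- *Terminal and Periodic Extrapolation in Gradient Descent.* arXiv:2612.21818, 2026.
- Zhang, J., Xiao, C., Wu, A., Zhang, X., and Zhang, L. Pretraining a large language model using distributed GPUs: A memory-efficient decentralized paradigm. arXiv:2602.11543, 2026.

# Appendix

The appendix has three parts.

**A. Convergence Analysis:** sufficiency in Theorems 1 and 3, and the bound (2).

**B. Reversal:** proof of Theorem 2.

**C. Sharpness:** necessity in Theorems 1 and 3.

Throughout, $b=N\gamma$ and $h=(N-1)\gamma$. "Smooth" means having a Lipschitz gradient.

## A. Convergence Analysis

We use the standard inequalities for a convex $L$-smooth function (Nesterov, 2004, Theorem 2.1.5):
$$\frac1{2L}\|\nabla f(z)-\nabla f(x)\|^2\le f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\frac L2\|z-x\|^2.\tag{3}$$
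They imply that a gradient step with $\eta\le1/L$ is nonexpansive and lowers $f$ by at least $\frac\eta2\|\nabla f\|^2$.

### A.1 One Local Phase

**Lemma 1.** *Let $f$ be convex and $L$-smooth, $\eta\le1/L$, $H\ge2$ and $\tau=\eta H$. Let $x_{s+1}=x_s-\eta g_s$ with $g_s=\nabla f(x_s)$. For every $z$,*
$$2\tau\big(f(x_H)-f(z)\big)+\max\Big\{\frac{\eta^2}3\|g_0\|^2,\ \frac{\tau^2}4\|g_H\|^2\Big\}\le\|x_0-z\|^2-\|x_H-z\|^2.$$

*Proof.* Put $g=\nabla f(z)$. By (3) and the descent property,
$$\begin{aligned}\|x_s-z\|^2-\|x_{s+1}-z\|^2&=2\eta\langle g_s,x_s-z\rangle-\eta^2\|g_s\|^2\\&\ge2\eta\big(f(x_{s+1})-f(z)\big)+\eta^2\|g_s-g\|^2.\end{aligned}$$
Also $f(x_{s+1})\ge f(x_H)+\frac\eta2\sum_{l=s+1}^{H-1}\|g_l\|^2$. Summing over $s$ gives the claim with the maximum replaced by
$$\eta^2\sum_{s=0}^{H-1}\big(\|g_s-g\|^2+s\|g_s\|^2\big).$$
This sum is at least $\eta^2(\|g_0-g\|^2+\|g-g_1\|^2+\|g_1\|^2)\ge\eta^2\|g_0\|^2/3$. Nonexpansiveness makes $\|g_s\|$ nonincreasing, so the sum is also at least $\frac12\eta^2H(H-1)\|g_H\|^2\ge\tau^2\|g_H\|^2/4$. ∎

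### A.2 A General Sufficient Condition

**Proposition 1.** *The pair $(\beta,\gamma)$ is safe if some $\rho\in(0,1]$ satisfies*
$$h\le\rho\qquad\text{and}\qquad \beta,\,b\in[\rho/2,\ 1+\rho/2].\tag{4}$$

*Proof.* If $H=1$, a round is a gradient step with block step sizes $\beta\eta$ and $\gamma\eta$, both at most $3/(2L)$. By (3), it lowers $F$ by at least $\frac\eta4\min\{\beta,\gamma\}\|\nabla F\|^2$, which suffices. Now let $H\ge2$ and $\tau=\eta H$.

**1) Comparison points.** Define $z_i^0=\theta^0$ and
$$z_i^{t+1}=(1-\rho)z_i^t+(\rho-h)y_i^t+\gamma\sum_{l\ne i}y_l^t.\tag{5}$$
By (4), this is a convex combination. Put $e_i^t=\theta^t-z_i^t$ and $\bar d=(\frac1N\sum_ld_l^\psi,0,\dots,0)$. Since $\Delta=\gamma\sum_ld_l+(\beta-b)\bar d$, we have
$$e_i^{t+1}=(1-\rho)e_i^t+(b-\rho)d_i^t+(\beta-b)\bar d^{\,t}.\tag{6}$$
By induction, $e_i^t$ lies in the range of $U_i$. Thus $z_i^t$ agrees with $\theta^t$ on every expert that node $i$ freezes.

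**2) Change in loss.** Stack the vectors as $e=(e_i)_i$ and $d=(d_i)_i$. By Step 1, we may apply Lemma 1 to $F$ restricted to node $i$'s trainable coordinates, with comparison point $z_i^t$. Summing over $i$ gives
$$2\tau\sum_i\big(F(y_i^t)-F(z_i^t)\big)+Q_t\le-\|d^t\|^2-2\langle d^t,e^t\rangle,\tag{7}$$
where
$$Q_t\ge\frac{\eta^2}3\|\nabla F(\theta^t)\|^2,\qquad Q_t\ge\frac{\tau^2}4\sum_i\|U_i\nabla F(y_i^t)\|^2.\tag{8}$$

Let $Z_t=\sum_iF(z_i^t)$. Apply the left inequality of (3) with $x=z_i^{t+1}$ to each point on the right of (5), and average with the weights of (5). Summed over $i$, each $y_l^t$ receives weight $\rho$. Hence
$$Z_{t+1}\le Z_t+\rho\sum_i\big(F(y_i^t)-F(z_i^t)\big)-J_t,\tag{9}$$
where
$$J_t=\frac\gamma{2L}\sum_i\sum_{l\ne i}\|\nabla F(y_l^t)-\nabla F(z_i^{t+1})\|^2.$$

**3) A storage function.** The map $(d_i)_i\mapsto(\bar d,\dots,\bar d)$ is an orthogonal projection. Split $e$ and $d$ into their components in its range and its kernel. On each component, (6) reads
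$$e^+=ae+cd,\qquad a=1-\rho,$$
with $c=\beta-\rho$ on the range and $c=b-\rho$ on the kernel. By (4), $-\frac{1-a}2\le c\le\frac{1+a}2$.

If $c=0$, that component of $e$ is always zero. Otherwise,
$$\begin{aligned}&\|d\|^2+2\langle d,e\rangle-\frac{\|e^+\|^2-\|e\|^2}{|c|}\\&\qquad=\frac{1-a^2}{|c|}\|e\|^2+2(1-a\,\mathrm{sgn}\,c)\langle d,e\rangle+(1-|c|)\|d\|^2.\end{aligned}$$
The ratio $(1-|c|)/|c|$ is at least $\frac{1-a}{1+a}$ if $c>0$, and at least $\frac{1+a}{1-a}$ if $c<0$. In both cases $(1-a^2)(1-|c|)/|c|\ge(1-a\,\mathrm{sgn}\,c)^2$, so the quadratic form is nonnegative.

Let $S_t$ be the sum of $\|e^t\|^2/|c|$ over the components with $c\ne0$. Then $S_0=0$, $S_t\ge0$, and
$$S_{t+1}-S_t\le\|d^t\|^2+2\langle d^t,e^t\rangle.\tag{10}$$

**4) Telescoping.** By (7), (9) and (10), the quantity $Z_t+\frac\rho{2\tau}S_t$ decreases by at least $J_t+\frac\rho{2\tau}Q_t$ in round $t$. With $D_0=F(\theta^0)-F_{\inf}$, we obtain
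$$\sum_{t\ge0}\Big(J_t+\frac\rho{2\tau}Q_t\Big)\le ND_0.\tag{11}$$
Now (8) gives $\nabla F(\theta^t)\to0$. ∎

### A.3 Sufficiency in Theorems 1 and 3

**1) Theorem 1.** Let $N\le3$ and $N\omega\le3/2$, and take $\rho=\min\{1,2\omega\}$. Then $h=(N-1)\omega\le\rho$ and $\rho/2\le\beta\le b$. If $\rho=1$, then $b\le3/2=1+\rho/2$. If $\rho=2\omega$, then $b=h+\omega\le1+\rho/2$. So (4) holds.

**2) Theorem 3.** Take $\rho=h\le1$. We have $h/2\le\beta\le1$. Since $N\ge3$, we also have $h\le b\le3h/2\le1+h/2$. So (4) holds.

**3) The rate.** Keep $\rho=h$. In round $t$, put $G_i=\nabla F(y_i^t)$, let $\bar G$ be their mean, and let $V_t=\sum_i\|G_i-\bar G\|^2$. Since $\|\bar G\|^2\le\sum_i\|U_i\bar G\|^2$,
$$\frac1N\sum_i\|G_i\|^2=\|\bar G\|^2+\frac{V_t}N\le2\sum_i\|U_iG_i\|^2+3V_t.$$
Writing variances as sums over pairs gives
$$\sum_i\min_g\sum_{l\ne i}\|G_l-g\|^2=\frac{N(N-2)}{N-1}V_t\ge\frac N2V_t.$$
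Thus $J_t\ge\gamma NV_t/(4L)$. By (8) and (11),
$$\sum_tV_t\le\frac{4LD_0}\gamma,\qquad\sum_t\sum_i\|U_iG_i\|^2\le\frac{8ND_0}{h\tau}\le\frac{12D_0}{\gamma\tau}.$$
Together these prove (2). ∎

## B. Reversal

We work with gradient flows and discretize at the end. Along the flow of a smooth convex $f$, the gradient norm is nonincreasing. Moreover, if $\dot x=-\nabla f(x)+p$ and $\dot{\bar x}=-\nabla f(\bar x)$, monotonicity of $\nabla f$ gives
$$\|x(\tau)-\bar x(\tau)\|\le\|x(0)-\bar x(0)\|+\int_0^\tau\|p\|.\tag{12}$$

### B.1 Two Approximation Lemmas

**Lemma 2 (Successive projections).** *Let $C_1\supset\dots\supset C_m\ni0$ be closed convex sets with projections $\Pi_k$, and put $\Pi=\Pi_m\circ\dots\circ\Pi_1$. Given $R,\delta>0$, there are weights $a_k>0$ such that the flow $\Gamma_\tau$ of*
$$\chi=\sum_k\frac{a_k}2\operatorname{dist}(\cdot,C_k)^2$$
*satisfies $\sup_{\|x\|\le R}\|\Gamma_\tau x-\Pi x\|\le\delta$ for all sufficiently large $\tau$.*

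*Proof.* The flow of $\chi_1=\frac12\operatorname{dist}(\cdot,C_1)^2$ is $\Pi_1x+e^{-\tau}(x-\Pi_1x)$. This settles $m=1$.

For the induction step, take $\chi'$ for $C_2,\dots,C_m$ with accuracy $\delta/2$, and put $\chi=\chi_1+a\chi'$. All these flows and projections preserve the ball of radius $R$.

A small gradient step on $\chi'$ is a convex combination of $x$ and the points $\Pi_kx\in C_1$. Hence the flow of $\chi'$ preserves $C_1$. On $C_1$, the flow of $\chi$ is therefore the flow of $\chi'$ with time scaled by $a$. So $\|\Gamma_\tau\Pi_1x-\Pi x\|\le\delta/2$ for large $\tau$.

Choose $\tau_1$ with $Re^{-\tau_1}\le\delta/4$. By (12), for small $a$ the flows of $\chi$ and $\chi_1$ differ by at most $\delta/8$ at time $\tau_1$. Then $\|\Gamma_{\tau_1}x-\Gamma_{\tau_1}\Pi_1x\|\le\delta/2$. By (12), this distance cannot grow afterwards. ∎

**Lemma 3 (Fast variables).** *Let $f(x,v,c)$ be smooth and strongly convex, with $c$ held fixed. Let $v^*(x)$ be its minimizer in $v$, and put $\bar f(x)=f(x,v^*(x),c)$. Run the gradient flow of $(x,\phi)\mapsto f(x,\Lambda\phi,c)$, and write $v=\Lambda\phi$. For fixed $\tau>0$, as $\Lambda\to\infty$,*
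$$(x(\tau),v(\tau))\to\big(\bar x(\tau),v^*(\bar x(\tau))\big),$$
*where $\bar x$ is the flow of $\bar f$ from $x(0)$. The convergence is uniform for bounded $(x(0),v(0),c)$.*

*Proof.* This is the usual singular-perturbation argument. We have $\dot x=-\nabla_xf$ and $\dot v=-\Lambda^2\nabla_vf$. Since $f$ decreases, $\|\dot x\|$ is bounded independently of $\Lambda$. The map $v^*$ is Lipschitz. Hence $E=\|v-v^*(x)\|$ satisfies $\dot E\le-\mu\Lambda^2E+C$ almost everywhere, where $\mu$ is the strong convexity constant. So $E(\tau)\to0$ and $\int_0^\tau E\to0$. Finally, $\dot x=-\nabla\bar f(x)+O(E)$, and (12) applies. ∎

### B.2 A Convex Function Whose Flow Changes Sign

For $m\ge3$ and $0\le k\le m$, put $\vartheta_k=\pi(1-k/m)$. Let $W_k$ be the closed cone in the $(x,\xi)$-plane with polar angles in $[0,\vartheta_k]$. Thus $W_m$ is the nonnegative $x$-axis.

Projecting $p_0=(-1,0)$ successively onto $W_1,\dots,W_m$ gives
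$$p_k=\cos^k(\pi/m)\,(\cos\vartheta_k,\sin\vartheta_k).\tag{13}$$
The endpoint is $(\kappa_m,0)$, where $\kappa_m=\cos^m(\pi/m)\to1$ as $m\to\infty$. The composite projection $\Pi$ is nonexpansive and positively homogeneous.

Let $\chi$ be a function given by Lemma 2 for $W_1,\dots,W_m$. It is smooth, convex and positively homogeneous of degree two. We need three further properties.

- **(P1)** $\partial_x\chi\le0$. Indeed, each $W_k$ is mapped into itself by translations to the right.
- **(P2)** $\|\nabla\chi\|\ge\frac{a_m}2\operatorname{dist}(\cdot,W_m)$. Indeed, $\chi$ vanishes on $W_m$, so convexity gives $\chi\le\|\nabla\chi\|\operatorname{dist}(\cdot,W_m)$. Also $\chi\ge\frac{a_m}2\operatorname{dist}(\cdot,W_m)^2$.
- **(P3)** $\partial_x\chi(x,\xi)=0$ if $x\ge m|\xi|$. Indeed, for each $k$, such a point either lies in $W_k$ or projects to $(x,0)$.

### B.3 Proof of Theorem 2

Scaling $(\beta,\gamma)$ scales $\Delta$ and $\lambda_0$ by the same factor. We may therefore assume $\max\{\beta,\gamma\}=1/2$. Write $\mathcal R(\theta)=\theta+\Delta(\theta)$. Until Step 5, each local phase is a gradient flow of duration $\tau$.

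**1) The loss and a cone.** Take $\psi=(u,\xi_1,\dots,\xi_N)$ and scalar experts. Put
$$v_i=\Lambda\phi_i,\qquad x_i=u-\sum_{l\ne i}v_l,$$
$$G=\sum_{i=1}^N\chi(x_i,\xi_i)+\frac\varepsilon2\big(u^2+\|x\|^2+\|\xi\|^2\big).$$
The hypothesis forces $N\ge2$, so $(u,\xi,x)$ are linear coordinates on the parameter space. Hence $G$ is strongly convex.

Let $r=-\frac1N\sum_ix_i$. For a small $\nu\in(0,1/4]$, define the convex cone
$$\mathcal K=\big\{r>0,\ \ \max_ix_i-\min_ix_i\le\nu r,\ \ \|\xi\|_\infty\le\nu^2r,\ \ |u|\le r/\nu\big\}.$$
Its section $\mathcal K_1=\mathcal K\cap\{r=1\}$ is compact, and $|x_i+1|\le\nu$ on it. The choice of $\nu$ will depend only on $N$ and $\lambda_0$.

**2) The local updates.** Put $\underline x_i=\min_{l\ne i}x_l$. We claim that $m,\chi,\tau,\varepsilon,\Lambda$ can be chosen, in this order, so that on $\mathcal K_1$ the increments of $u$, $v_i$ and $\xi$ at node $i$ satisfy
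$$|d_i^u+2x_i|\le2\nu^2,\qquad|d_i^v+2x_i-\underline x_i|\le2\nu^2,\qquad\|d_i^\xi+\xi\|_\infty\le\nu^2.\tag{14}$$

Choose $m$ with $1-\kappa_m\le\nu^2/8$. Choose $\chi$ with accuracy $\nu^2/4$ on the ball of radius $2$. Below, $C$ denotes constants independent of $\tau$ and of $\varepsilon\le1$, and hats denote values at the end of the local phase.

By Lemma 3, it suffices to prove (14), with a uniform margin, for the flow in which $v_i$ is minimized out. Changing $v_i$ shifts all $x_l$ with $l\ne i$ by the same amount and leaves $x_i$ fixed. The reduced loss is therefore
$$\chi(x_i,\xi_i)+\frac\varepsilon2(u^2+x_i^2+\xi_i^2)+\Xi(\xi_{-i}).$$
Here $x_i-u$ is constant, and, with $x_l^0$ the initial residuals,
$$\Xi(\xi_{-i})=\min_{c\in\mathbb R}\sum_{l\ne i}\Big[\chi(x_l^0+c,\xi_l)+\frac\varepsilon2\big((x_l^0+c)^2+\xi_l^2\big)\Big].$$
So $(u,\xi_i)$ and $\xi_{-i}$ evolve independently. The loss stays below $C$, so $\varepsilon$ times any coordinate of $(u,\xi,x)$ is at most $C\sqrt\varepsilon$ in absolute value.

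*The node's own residual.* By (12), $(x_i,\xi_i)$ follows the flow of $\chi$ up to an error $C\tau\sqrt\varepsilon$. The point $\Pi(x_i,\xi_i)$ lies on $W_m$, within $\nu^2$ of $\Pi(x_i,0)=(-\kappa_mx_i,0)$. For large $\tau$, it follows that
$$|\hat x_i+x_i|\le\tfrac32\nu^2+C\tau\sqrt\varepsilon,\qquad|\hat\xi_i|\le\tfrac14\nu^2+C\tau\sqrt\varepsilon.$$

*The other residuals.* At time $\tau$ we have $\|\nabla\Xi\|^2\le C/\tau$. Optimality in $c$ gives
$$\sum_{l\ne i}\big(\partial_x\chi(\hat x_l,\hat\xi_l)+\varepsilon\hat x_l\big)=0.\tag{15}$$
By (P1), the terms $\partial_x\chi$ in (15) have the same sign, so each is at most $C\sqrt\varepsilon$ in absolute value. The components of $\nabla\Xi$ are $\partial_\xi\chi(\hat x_l,\hat\xi_l)+\varepsilon\hat\xi_l$. Hence (P2) gives
$$\operatorname{dist}\big((\hat x_l,\hat\xi_l),W_m\big)\le\delta_1:=C(\tau^{-1/2}+\sqrt\varepsilon).$$
Thus $|\hat\xi_l|\le\delta_1$ and $\hat x_l\ge-\delta_1$. If $\hat x_l>m\delta_1$ held for every $l\ne i$, then (P3) would contradict (15). Therefore $|\min_{l\ne i}\hat x_l|\le m\delta_1$.

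Finally,
$$d_i^u=\hat x_i-x_i,\qquad d_i^v=d_i^u+\underline x_i-\min_{l\ne i}\hat x_l.$$
Taking $\tau$ large, then $\varepsilon$ small, then $\Lambda$ large proves (14).

**3) One synchronization.** Start in $\mathcal K_1$, and use primes for the synchronized values. Then
$$x_i'=x_i+\frac\beta N\sum_ld_l^u-\gamma\sum_ld_l^v+\gamma d_i^v.$$
By (14), the mean of $d_l^u$ is $2+O(\nu)$ and the mean of $d_l^v$ is $1+O(\nu)$. Hence
$$r'=1-2\beta+h+O(\nu)=1+2\lambda_0+O(\nu),$$
with an implied constant depending only on $N$.

Up to a term independent of $i$, the value $x_i'$ equals $(1-2\gamma)x_i+\gamma\underline x_i$ with error at most $2\gamma\nu^2$. Since $\gamma\le1/2$,
$$\max_ix_i'-\min_ix_i'\le(1-\gamma)\nu+4\gamma\nu^2\le\nu.$$
Also $\|\xi'\|_\infty\le(1-\beta)\nu^2+\beta\nu^2=\nu^2$ and $|u'|\le1/\nu+2$.

Fix $\nu$ small enough that $r'>1+\lambda_0$ and $2\nu<\lambda_0$. Then
$$\mathcal R(\mathcal K_1)\subset\operatorname{int}\mathcal K\cap\{r>1+\lambda_0\}.\tag{16}$$
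By compactness, (16) survives every sufficiently small uniform perturbation of $\mathcal R$ on $\mathcal K_1$.

**4) Top-1 routing.** Add shared parameters $\tilde\psi\in\mathbb R^N$, put $w=\tilde\Lambda\tilde\psi$, and define
$$\tilde G=G(\psi,w)+\frac A2\|w-\phi\|^2=\frac1N\sum_j\Big[G(\psi,w)+\frac{NA}2(w_j-\phi_j)^2\Big].$$
Here $G(\psi,w)$ is the previous loss with $w$ in place of $\phi$. The function $\tilde G$ is smooth and strongly convex, and it has balanced top-1 routing.

As $\tilde\Lambda\to\infty$, Lemma 3 replaces $w$ by its minimizer $w^*$. The reduced loss has gradient $\nabla G(\psi,w^*)$, and $\|w^*-\phi\|\le\|\nabla_\phi G(\psi,\phi)\|/A$. Take $A$ large, and then $\tilde\Lambda$ large. By (12), each node's final $(\psi,\phi)$ is then arbitrarily close to its value under $G$, and its final $w$ is arbitrarily close to its final $\phi$. This holds uniformly on $\mathcal K_1$ for bounded initial $w$.

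Let $B$ strictly exceed the maximum of $\|\phi\|_\infty$ over the local endpoints reached under $G$ from $\mathcal K_1$. Add the constraint $\|w\|_\infty\le Br$ to $\mathcal K$. The synchronized $w'$ is a convex combination of the initial and final values of $w$. So $\|w'\|_\infty\le B<Br'$, and (16) holds for $\tilde G$.

**5) Discretization.** As $H\to\infty$, taking $H$ gradient steps of size $\tau/H$ approximates the flow uniformly on compact sets. So (16) holds for these steps whenever $H\ge H_0$, for some $H_0$.

Let $\tilde L$ be the smoothness constant of $\tilde G$, and put $\tau_0=\max\{H_0,\tau\tilde L\}$. Given $\eta\le1/L$ and $\eta HL\ge\tau_0$, set
$$F=\frac\tau{\eta H}\,\tilde G.$$
Then $F$ is $L$-smooth and $H\ge H_0$. Steps of size $\eta$ on $F$ are steps of size $\tau/H$ on $\tilde G$. Hence (16) holds for the iteration (1).

**6) Divergence.** The loss $F$ is positively homogeneous of degree two and invariant under permutations of the node labels. So $\mathcal R$ is continuous, positively homogeneous, and commutes with these permutations.

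The permutation-invariant points of $\mathcal K_1$ form a nonempty compact convex set. By (16), the map $\theta\mapsto\mathcal R(\theta)/r(\mathcal R(\theta))$ sends this set into itself. Brouwer's theorem gives a fixed point $\theta^\circ$. It satisfies $\mathcal R(\theta^\circ)=(1+\lambda)\theta^\circ$ with $\lambda>\lambda_0$. This proves (a).

For (b), let $\theta\in\mathcal K$ and $s\in[0,1]$. The point $\theta+s\Delta(\theta)=(1-s)\theta+s\mathcal R(\theta)$ lies in $\mathcal K$, and its value of $r$ is at least $(1+s\lambda_0)r(\theta)$. So $r(\theta^t)\to\infty$ from every point of the nonempty open set $\operatorname{int}\mathcal K$. Strong convexity gives $F(\theta^t)\to\infty$. ∎

## C. Sharpness

Theorem 2(a) shows that safety requires $h\le2\beta$. For a common rate, this means $N\le3$. Two necessary conditions remain.

### C.1 The Condition $N\omega\le3/2$ in Theorem 1

Suppose that $N\omega>3/2$. If $\omega\ge2$, take $F=\psi^2/2$ and $\eta=H=1$. Then $\psi^{t+1}=(1-\omega)\psi^t$, which does not tend to zero. So assume $\omega<2$.

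**1) Reduction to one function.** Choose $\sigma\in[\omega,N\omega]\cap(3/2,2)$. Choose $c_0,c_1$ with $c_0^2+c_1^2=1$ and $\omega(c_0^2+Nc_1^2)=\sigma$. Let all blocks lie in $\mathbb R^3$, and put
$$F=\chi(x),\qquad x=c_0\psi+c_1\sum_i\phi_i,$$
for a function $\chi$ on $\mathbb R^3$ constructed below. At each node, $x$ follows gradient descent on $\chi$ with step size $\eta$. If $\Gamma$ denotes $H$ such steps, a round acts as
$$x\mapsto(1-\sigma)x+\sigma\Gamma(x).\tag{17}$$

**2) Two compatible rotations.** Put $\ell=1+2/\kappa_m$ and $v=\ell(2/\sigma-1)$. Since $\ell\to3$, we can fix $m$ with $0<v<1$. For $1\le k\le m$, define
$$C_k=\{x:(1+x_1,x_2)\in W_k,\ (1-x_1,x_3)\in W_k\}.$$
Then $C_m=[-1,1]\times\{(0,0)\}$. Put $C_{m+1}=[-v,v]\times\{(0,0)\}$. These sets are nested, contain $0$, and are invariant under the isometry $P(x)=(-x_1,x_3,x_2)$.

With $p_k$ from (13), let
$$q_k=(-1,0,0)+\frac2{\kappa_m}(p_k,0).$$
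Thus $q_0=(-\ell,0,0)$ and $q_m=(1,0,0)$. The point $q_k$ is the projection of $q_{k-1}$ onto the set defined by the first constraint of $C_k$.

The addition formula and induction give $\cos(j\pi/m)\le\cos^j(\pi/m)$ for $0\le j\le m$. Hence the first coordinate of $q_k$ is at most $1$. Its third coordinate is zero, so $q_k$ also satisfies the second constraint. It is therefore the projection of $q_{k-1}$ onto $C_k$.

**3) A trap.** Let $\mathcal B$ be the closed ball of radius $\delta=(1-v)/2$ about $q_0$. By nonexpansiveness, the first $m$ projections send $\mathcal B$ to within $\delta$ of $(1,0,0)$. The last projection then sends it to the single point $(v,0,0)$.

Apply Lemma 2 to $C_1,\dots,C_{m+1}$ and discretize with a small $\eta$. This gives $\chi$ and $H$ such that
$$\|\Gamma(x)-(v,0,0)\|\le(2-\sigma)\delta/\sigma\qquad\text{on }\mathcal B.$$
Since $(1-\sigma)q_0+\sigma(v,0,0)=Pq_0$, the map (17) sends $\mathcal B$ to within $(\sigma-1)\delta+(2-\sigma)\delta=\delta$ of $Pq_0$. So it maps $\mathcal B$ into $P\mathcal B$. As $\chi\circ P=\chi$, it also maps $P\mathcal B$ into $\mathcal B$.

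Both balls are compact and disjoint from $C_{m+1}$, the set of minimizers of $\chi$. The gradient therefore stays bounded away from zero. This completes the proof of Theorem 1. ∎

### C.2 The Condition $(N-1)\gamma\le1$ in Theorem 3

Suppose that $(N-1)\gamma>1$. Choose $D\ne N$ with $2/\gamma<D<2(N-1)$. Take scalar experts and a loss independent of $\psi$.

Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^N$. The vectors $q_i=\mathbf 1-D\mathbf e_i$ form a basis. Define a norm by
$$\Big\|\sum_ia_iq_i\Big\|_\diamond=\sum_i|a_i|.$$
The functional $\phi\mapsto\sum_{l\ne i}\phi_l$ equals $N-1$ on the line $\mathbf 1+\mathbb R\mathbf e_i$, which contains $q_i$. At $q_l$ with $l\ne i$, its absolute value is $|N-1-D|<N-1$. Hence $q_i$ is the unique minimizer of $\|\cdot\|_\diamond$ on this line.

Let $F_\delta$ be the Moreau envelope of $\frac12\|\cdot\|_\diamond^2$ with parameter $\delta$. It is smooth, convex, even, homogeneous of degree two and permutation invariant. As $\delta\to0$, it converges locally uniformly to $\frac12\|\cdot\|_\diamond^2$. By convexity, its minimizers on the line converge to $q_i$.

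Gradient descent on the line converges to one of these minimizers. So for small $\delta$ and large $H$, the update of node $i$ at $\mathbf 1$ is $-D'\mathbf e_i$, with the same $D'>2/\gamma$ for all $i$. By evenness and homogeneity, the iterates from $\mathbf 1$ are
$$\phi^t=(1-\gamma D')^t\,\mathbf 1.$$
Since $|1-\gamma D'|>1$ and $\nabla F_\delta(\mathbf 1)\ne0$, the gradients diverge. This completes the proof of Theorem 3. ∎
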